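# Relay Side Information and the Cut-Set Bound for Fading Multiple-Access Relay Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two correlated sources are sent losslessly over a phase fading or Rayleigh fading multiple-access relay channel, with side information at the relay and at the destination. For strong source–relay links, the optimal source-channel rate is known to equal the cut-set bound at the destination, which does not involve the relay's side information. We ask how much weaker this side information allows the links to be. For nondegenerate sources, a class that includes all distributions of full support, we prove a single-letter necessary condition on each link. The condition on a transmitter's link is also sufficient if the relay hears that transmitter at least as well as the destination does and the other source–relay link is strong. The required link rate is then the minimum leakage in secure source coding, with the relay cast as the eavesdropper.

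## I. Introduction

In a multiple-access relay channel (MARC), two transmitters reach one destination both directly and through a shared relay. In [1], [2] Murin, Dabora and Gündüz studied lossless transmission of correlated sources over this network, with side information $W$ at the destination and $W_3$ at the relay. For phase fading and Rayleigh fading they showed, building on [3], that strong source–relay links make the cut-set bound at the destination achievable.

Their MARC theorems allow an arbitrary $W_3$, yet $W_3$ appears in neither the optimal rate nor the conditions on the links. The relay simply forwards Slepian–Wolf bin indices. In their other scheme, [1, Thm. 1], the relay uses $W_3$ to recover the sources in full. This leads to our question: *given $W_3$, what is the weakest source–relay link with which the bound can still be met?*

In [4] Gündüz and Erkip found the optimal rate for a single source when the relay must also reconstruct it, and when both the channel and the side information are physically degraded. In [5] Kwak et al. gave a necessary condition for side information at the relay only, and showed that it is tight for degraded channels. Relays that decode a quantized source were used for lossy transmission in [6]. The fading channels considered here are not physically degraded, and we impose no ordering on $W$ and $W_3$.

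For channel coding, tightness of the destination cut was examined by Zhang [7]. In [8, Remark 6] El Gamal, Gohari and Nair showed that a discrete relay channel of the form $p(y|x,x_3)p(y_3|x)$ meets this cut only if partial decode-and-forward does. That argument does not settle our question. A relay that learns the second source shares information with the destination that the first transmitter lacks. The standard auxiliary variable then depends on this information, and the resulting bound can be arbitrarily weak (Example 2).

### Main Contributions

We show that the question is governed by

$$\Lambda_1=\min_{p(u|s_1)}\big[I(U;S_1|S_2,W_3)+H(S_1|U,S_2,W)\big].\tag{1}$$

For nondegenerate sources, the bound can be met only if the stronger of Transmitter 1's two links has capacity at least $\Lambda_1$ per source sample (Thm. 1). When the stronger link is the one to the relay, and Transmitter 2 has a strong link to the relay, this condition is also sufficient (Thm. 2). Thm. 2 also covers two limited links, under conditional independence of the sources and a condition on the relay's sum capacity.

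The main new step is a converse that forces $U$ to depend on $S_1$ alone. It reruns the relay on many perturbed copies of its side information.

Section II gives the model. Section III studies $\Lambda_1$ and proves the source coding converse. Section IV treats the fading MARC.

## II. Notations and Model

Logarithms are natural unless bits are specified. Boldface denotes a full sequence, and $X_j^k=(X_j,\dots,X_k)$, with $X^k=X_1^k$.

The samples $(S_{1,k},S_{2,k},W_k,W_{3,k})$, $1\le k\le m$, are i.i.d. on finite alphabets, with $H(S_1,S_2|W)>0$. Transmitter $i$ observes $\mathbf S_i$, the relay observes $\mathbf W_3$, and the destination observes $\mathbf W$. In each of $n$ channel uses, the destination and the relay receive

$$Y=a_{11}G_{11}X_1+a_{21}G_{21}X_2+a_{31}G_{31}X_3+Z,$$
$$Y_3=a_{13}G_{13}X_1+a_{23}G_{23}X_2+Z_3 .$$

The $a_{li}$ are real constants and the noises are $\mathcal{CN}(0,1)$. The $G_{li}$ are either all uniform on the unit circle (phase fading) or all $\mathcal{CN}(0,1)$ (Rayleigh fading). Noises and fading coefficients are mutually independent, i.i.d. in time, and independent of the sources. Each receiver knows the fading on its incoming links only.

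The relay input depends on $\mathbf W_3$ and on the relay's past observations. The inputs satisfy $\mathbb E|X_{i,k}|^2\le P_i$, where $P_i>0$. Write $d_i=a_{i1}^2P_i$ and $r_i=a_{i3}^2P_i$, and assume $r_1,r_2,d_3>0$. With independent fading variables $G_l$, define

$$C(x_1,\dots,x_j)=\mathbb E\log\Big(1+\sum_l x_l|G_l|^2\Big).$$

A source-channel rate $\kappa$ is *achievable* if there are codes with $m\to\infty$ and $\limsup n/m\le\kappa$ for which the destination recovers $(\mathbf S_1,\mathbf S_2)$ with vanishing error probability. Let $\kappa^*$ be the least achievable rate. The cut-set bound at the destination is $\kappa^*\ge\kappa_0$, where

$$\kappa_0=\max\left\{\frac{H(S_1|S_2,W)}{C(d_1,d_3)},\ \frac{H(S_2|S_1,W)}{C(d_2,d_3)},\ \frac{H(S_1,S_2|W)}{C(d_1,d_2,d_3)}\right\}.\tag{2}$$

For phase fading, [1, Thm. 2] gives $\kappa^*=\kappa_0$ when $r_i\ge d_i+d_3$ for $i=1,2$.

We call the source distribution *nondegenerate* if the following hold.

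- **(N1)** $p(s_1,s_2,w_3)>0$ for all $(s_1,s_2,w_3)$.
- **(N2)** For each $(s_1,s_2)$ there is a $w$ with $p(w|s_1,s_2,w_3)>0$ for all $w_3$.

Full support implies both. Given (N1), condition (N2) also holds if $W$ and $W_3$ are independent given the sources.

## III. Source Coding with Side Information at the Relay and the Destination

### A. The Required Rate

Put $A=(S_2,W_3)$ and $B=(S_2,W)$, with alphabets $\mathcal A$ and $\mathcal B$. The Markov chain $U-S_1-(A,B)$ turns (1) into

$$\Lambda_1=H(S_1|B)-\max_{p(u|s_1)}\big[I(U;A)-I(U;B)\big].\tag{3}$$

By the support lemma [9], the optimum over arbitrary $U$ is attained on a finite alphabet. Define $\Lambda_2$ by exchanging the users.

This expression is known from secure source coding. Suppose a message must let a decoder holding $\mathbf B$ recover $\mathbf S_1$. The least new information per sample that it reveals to an eavesdropper holding $\mathbf A$ is $\Lambda_1$. This result is due to Prabhakaran and Ramchandran [10]; see also [11, Cor. 1].

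### B. Discussion

A constant $U$ in (1) gives $H(S_1|B)$, the rate needed to forward a bin index. The choice $U=S_1$ gives $H(S_1|A)$, the rate needed to decode the source. Both can be strictly suboptimal. Below, $h_2$ is the binary entropy in bits.

*Example 1* (the source pair of [11]). Let $S_2$ be constant and $S_1$ a uniform bit. Let $W$ be $S_1$ erased with probability $0.45$, and let $W_3$ be $S_1$ flipped independently with probability $0.1$. Forwarding needs $0.45$ bit and decoding needs $h_2(0.1)\approx0.469$ bit. Taking $U$ to be $S_1$ flipped with probability $0.1$ gives

$$\Lambda_1\le h_2(0.18)-0.55\,h_2(0.1)<0.423\text{ bit}.$$

Thus $W_3$ helps, although it leaves more uncertainty than $W$.

*Example 2.* Let $S_1,S_2$ be independent uniform bits. If $S_2=0$, then $W_3$ is $S_1$ flipped with probability $\rho\in(0,1/2)$, and $W$ is an independent uniform bit. If $S_2=1$, the roles of $W$ and $W_3$ are exchanged. By symmetry $I(U;A)=I(U;B)$ for every $p(u|s_1)$, so

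$$\Lambda_1=H(S_1|B)=\tfrac12\big(1+h_2(\rho)\big)\text{ bit}.$$

For small $\rho$, the relay knows almost perfectly the symbols that the destination lacks, yet this saves nothing. If $U$ could depend on $S_2$, the choice $U=S_1\mathbf 1\{S_2=0\}$ would give only $h_2(\rho)$. A matching converse must exclude this choice.

### C. A Necessary Condition on the Source–Relay Rate

In the next proposition, $M$ represents what the relay receives and $T$ what it sends. The second condition in (4) says that it forwards essentially none of the noise in its side information.

**Proposition 1.** *Let the source be nondegenerate. Along a sequence $m\to\infty$, let $M,T$ be random vectors satisfying the Markov chains $M-\mathbf S_1-(\mathbf A,\mathbf B)$ and $T-(M,\mathbf A)-(\mathbf S_1,\mathbf B)$, and*

$$H(\mathbf S_1|M,T,\mathbf B)=o(m),\qquad I(\mathbf A;T|\mathbf S_1,\mathbf B,M)=o(m).\tag{4}$$

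*Then $I(\mathbf S_1;M|\mathbf A)\ge m\Lambda_1-o(m)$.*

The role of positivity is related to results on computing with side information [12]. The pigeonhole step below is in the spirit of the pinning argument of [13].

*Proof.*

**1) Reruns.** Fix $\gamma\in(0,1)$. By (N1) we can choose $\delta\in(0,\gamma)$ so small that

$$q(a|s)=p(a|s)+\frac{(1-\gamma)\delta}{\gamma}\Big(p(a|s)-\frac1{|\mathcal A|}\Big)$$

is a distribution for every $s\in\mathcal S_1$. Put $c=\delta/|\mathcal A|$. Then

$$\gamma q(a|s)+(1-\gamma)\big[(1-\delta)p(a|s)+c\big]=p(a|s).\tag{5}$$

Let $D\subseteq\{1,\dots,m\}$ contain each index with probability $\gamma$, independently of everything else. A *rerun* is a pair $(\Omega,T')$ generated as follows.

- For $k\in D$, draw $\Omega_k\sim q(\cdot|S_{1,k})$.
- For $k\notin D$, set $\Omega_k=*$ with probability $1-\delta$, and $\Omega_k=a$ with probability $c$ for each $a\in\mathcal A$. All these draws are independent.
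- Set $A'_k=A_k$ if $\Omega_k=*$, and $A'_k=\Omega_k$ otherwise.
- Draw $T'\sim P_{T|M,\mathbf A}(\cdot|M,\mathbf A')$.

For $\lambda\ge1/\gamma$, generate a Poisson($\lambda$) number of conditionally independent reruns, all with the same $D$. Let $F$ consist of $M$, $D$, the symbols $(S_{1,k})_{k\in D}$, and the unordered collection of reruns. Note that $F-(\mathbf S_1,\mathbf A)-\mathbf B$.

**2) Three estimates.** The reruns can be generated from $M,\mathbf A,D$ and $(S_{1,k})_{k\in D}$. Hence

$$I(\mathbf S_1;F|\mathbf A)\le I(\mathbf S_1;M|\mathbf A)+\gamma m\log|\mathcal S_1|.\tag{6}$$

For a single rerun, set $B'_k=B_k$ if $\Omega_k=*$, and otherwise draw $B'_k\sim p(b|S_{1,k},A'_k)$ afresh. By (5), the tuple $(\mathbf S_1,\mathbf A',\mathbf B',M,T')$ has the same law as $(\mathbf S_1,\mathbf A,\mathbf B,M,T)$. Therefore

$$H(\mathbf S_1|M,\Omega,T',\mathbf B)\le H(\mathbf B'|\Omega,\mathbf B)+H(\mathbf S_1|M,T',\mathbf B')\le2\gamma m\log|\mathcal B|+o(m).$$

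The probability of having no rerun is $e^{-\lambda}\le\gamma$, so

$$H(\mathbf S_1|F,\mathbf B)\le\gamma m\big(2\log|\mathcal B|+\log|\mathcal S_1|\big)+o(m).\tag{7}$$

Given $(\mathbf S_1,\mathbf B,M,D)$, the pair $(\Omega,\mathbf B')$ is independent of $\mathbf A$. Thus

$$\begin{aligned}
I(\mathbf A;\Omega,T'|\mathbf S_1,\mathbf B,M,D)&\le I(\mathbf A;T'|\mathbf S_1,\mathbf B,M,D,\Omega,\mathbf B')\\
&\le I(\mathbf A,\mathbf B,D,\Omega;T'|\mathbf S_1,\mathbf B',M)\\
&=I(\mathbf A';T'|\mathbf S_1,\mathbf B',M).
\end{aligned}$$

Mutual information is subadditive over conditionally independent observations. Averaging over the number of reruns gives

$$I(\mathbf A;F|\mathbf S_1,\mathbf B)\le\lambda\, I(\mathbf A;T|\mathbf S_1,\mathbf B,M).\tag{8}$$

**3) Single-letterization.** Let $V_k=(F,A^{k-1},B_{k+1}^m)$. The chain $F-(\mathbf S_1,\mathbf A)-\mathbf B$ gives $I(\mathbf S_1,\mathbf A;F)\ge I(\mathbf S_1,\mathbf B;F)$. Hence

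$$\begin{aligned}
I(\mathbf S_1;F|\mathbf A)+H(\mathbf S_1|F,\mathbf B)&\ge mH(S_1|B)-\big[I(F;\mathbf A)-I(F;\mathbf B)\big]\\
&=mH(S_1|B)-\sum_k\big[I(V_k;A_k)-I(V_k;B_k)\big].
\end{aligned}\tag{9}$$

The equality is the Csiszár–Körner identity, obtained by telescoping $I(F;A^k,B_{k+1}^m)$. We also have $V_k-(S_{1,k},A_k)-B_k$, and

$$\sum_kI(A_k;V_k|S_{1,k},B_k)\le\sum_kI(A_k;F|\mathbf S_1,\mathbf B,A^{k-1})=I(\mathbf A;F|\mathbf S_1,\mathbf B).\tag{10}$$

Let $U_k$ be $V_k$ with all reruns having $\Omega_k=*$ deleted. The remaining reruns never read $A_k$, so

$$U_k-S_{1,k}-(A_k,B_k).$$

This is the Markov chain required in (3). It remains to show that the deletion costs little.

**4) Choice of $\lambda$.** We mark the dependence on $\lambda$ by a superscript. Given $(\mathbf S_1,\mathbf A,\mathbf B,M,D)$, the reruns form a Poisson process of intensity $\lambda\mu$, where $\mu$ is the conditional law of one rerun. We claim that a process of intensity $c\lambda\mu$ can be generated from $(U_k^\lambda,A_k)$.

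If $k\in D$, nothing was deleted, and we keep each rerun with probability $c$.

If $k\notin D$, write $\mu=(1-\delta)\mu_*+c\sum_a\mu_a$, where $\mu_\omega$ is the law given $\Omega_k=\omega$. Changing the entry $\Omega_k$ from $A_k$ to $*$ maps $\mu_{A_k}$ to $\mu_*$. Keep each rerun of $U_k^\lambda$ unchanged with probability $c$. If its entry $\Omega_k$ equals $A_k$, then on a disjoint event of probability $1-\delta$ keep it with that entry changed to $*$. This is possible because $c+1-\delta\le1$. Discard all other reruns. The resulting intensity is

$$\lambda c\Big[c\sum_a\mu_a+(1-\delta)\mu_*\Big]=c\lambda\mu,$$

as claimed.

By data processing, $H(S_{1,k}|U_k^\lambda,A_k)\le H(S_{1,k}|V_k^{c\lambda},A_k)$. With $\varphi(\lambda)=\frac1m\sum_kH(S_{1,k}|V_k^\lambda,A_k)$, it follows that

$$\frac1m\sum_kI(S_{1,k};V_k^\lambda|U_k^\lambda,A_k)\le\varphi(c\lambda)-\varphi(\lambda).$$

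Fix an integer $J$ and put $\lambda_j=c^{-j}/\gamma$ for $1\le j\le J$. Summed over these values, the right side telescopes to at most $\log|\mathcal S_1|$. Choose a $\lambda_j$ for which it is at most $J^{-1}\log|\mathcal S_1|$. The choice may depend on $m$, but $\lambda_j\le\lambda_J$, so (8) remains $o(m)$.

Let $Q$ be an independent uniform index, and set $U=(U_Q,Q)$ and $V=(V_Q,Q)$. Write $(S_1,S_2,W,W_3)$ for the $Q$th sample. Then $U$ is a function of $V$, the chains $U-S_1-(A,B)$ and $V-(S_1,A)-B$ hold, and

$$I(S_1;V|U,A)\le J^{-1}\log|\mathcal S_1|,\qquad I(A;V|S_1,B)=o(1).\tag{11}$$

The second estimate comes from (8) and (10).

**5) Replacing $V$ by $U$.** Suppose some output of a channel has probability at least $\alpha$ under every input. The channel is then a degraded version of an erasure channel with erasure probability $\alpha$, so it contracts mutual information by a factor of at most $1-\alpha$. By (N1) and (N2), one $\alpha\in(0,1)$ works for all the channels $W_3\to W$ given $(s_1,s_2)$, and $S_1\to W_3$ given $s_2$.

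The first contraction gives

$$I(A;V|S_1,B)=I(V;W_3|S_1,S_2)-I(V;W|S_1,S_2)\ge\alpha I(V;W_3|S_1,S_2).$$

Hence $I(V;W_3|S_1,S_2)=o(1)$.

Draw $\tilde W_3\sim p(w_3|S_1,S_2)$, conditionally independently of $V$. By Pinsker's inequality it can be coupled with $W_3$ so that $\Pr(\tilde W_3\ne W_3)=o(1)$. Fano's inequality and the second contraction now give

$$\begin{aligned}
I(V;W_3|U,S_2)&\le I(V;\tilde W_3|U,S_2)+o(1)\\
&\le(1-\alpha)I(V;S_1|U,S_2)+o(1)\\
&\le(1-\alpha)\big[I(V;W_3|U,S_2)+I(V;S_1|U,A)\big]+o(1).
\end{aligned}$$

By (11), $I(V;W_3|U,S_2)\le(\alpha J)^{-1}\log|\mathcal S_1|+o(1)$. Together with (3), this yields

$$\begin{aligned}
I(V;A)-I(V;B)&=I(U;A)-I(U;B)+I(V;W_3|U,S_2)-I(V;W|U,S_2)\\
&\le H(S_1|B)-\Lambda_1+(\alpha J)^{-1}\log|\mathcal S_1|+o(1).
\end{aligned}$$

Substituting in (9) and using (6) and (7),

$$\liminf\frac1mI(\mathbf S_1;M|\mathbf A)\ge\Lambda_1-\frac{\log|\mathcal S_1|}{\alpha J}-2\gamma\log\big(|\mathcal S_1||\mathcal B|\big).$$

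Let $J\to\infty$ and then $\gamma\to0$. ∎

## IV. Tightness of the Cut-Set Bound for Fading Gaussian MARCs

Both theorems hold for phase fading and for Rayleigh fading.

**Theorem 1.** *If the source is nondegenerate and $\kappa^*=\kappa_0$, then*

$$\kappa_0\,C(\max\{r_i,d_i\})\ge\Lambda_i,\qquad i=1,2.$$

*Proof.* See Subsection IV-B.

**Theorem 2.** *Let the source be nondegenerate.*

*(a) Suppose $r_1\ge d_1$ and $\kappa_0C(r_2)\ge H(S_1,S_2|W_3)$. Then*

$$\kappa^*=\kappa_0\quad\text{if and only if}\quad\kappa_0C(r_1)\ge\Lambda_1 .$$

*(b) Suppose $r_i\ge d_i$ for $i=1,2$, the Markov chains $S_1-W-S_2$ and $S_1-W_3-S_2$ hold, and $\kappa_0C(r_1,r_2)\ge\Lambda_1+\Lambda_2$. Then $\kappa^*=\kappa_0$ if and only if $\kappa_0C(r_i)\ge\Lambda_i$ for $i=1,2$.*

*Proof.* Necessity follows from Thm. 1. For sufficiency, see Subsection IV-A.

*Remark 1.* Consider case (a) with phase fading, and suppose the first term attains the maximum in (2). The exact condition becomes

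$$1+r_1\ge(1+d_1+d_3)^\theta,\qquad\theta=\frac{\Lambda_1}{H(S_1|S_2,W)}\le1.$$

The condition of [1] is the case $\theta=1$. Relay side information therefore enters as an exponent. By (3), it is worthless for meeting the bound exactly when $I(U;W|S_2)\ge I(U;W_3|S_2)$ for every $p(u|s_1)$.

*Remark 2.* If $S_2$ is constant, then $r_2$ plays no role. Case (a) then covers the single-source fading relay channel with nondegenerate side information and $r_1\ge d_1$. In case (b), the sum condition holds whenever $C(r_1,r_2)\ge C(d_1,d_2,d_3)$, because $\Lambda_1+\Lambda_2\le H(S_1,S_2|W)$.

*Remark 3.* Neither nondegeneracy condition can be dropped. Take $d_1=d_2=0$ and $r_2$ large.

- In Example 2 with $\rho=0$, (N1) fails. The relay decodes $S_2$ and sends a bin index of $(S_2,S_1\mathbf 1\{S_2=0\})$. This meets the bound with Transmitter 1 silent. For every $\rho\in(0,1/2)$, in contrast, Thm. 2 requires more than half a bit per sample.
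- Let $S_2$ be constant, let $S_1,W$ be independent uniform bits, and let $W_3=S_1\oplus W$. Then (N2) fails and $\Lambda_1$ is one bit, yet the relay meets the bound alone by sending $W_3$.

*Remark 4.* We do not determine $\kappa^*$ when it exceeds $\kappa_0$. Nor do we claim that Thm. 1 is tight outside the cases of Thm. 2.

### A. Achievability Proof of Thm. 2

We combine the two-layer source code of [10], [11] with the list-based decoding of Tuncel [14] and backward decoding [3]. We first treat case (a). Fix $\kappa>\kappa'>\kappa_0$ and an optimal $U$ in (1), and set

$$b=\kappa'C(r_1)-I(U;S_1|A).$$

Since $\kappa'C(r_1)>\Lambda_1$, we have $b>H(S_1|U,B)\ge0$. Exponents below are given up to the usual arbitrarily small typicality slack.

*1) Code construction.* Draw $e^{m(I(U;S_1)+\epsilon)}$ sequences $\mathbf u(j)$ i.i.d. from $p(u)$. Let $j(\mathbf s_1)$ be the first index jointly typical with $\mathbf s_1$, or $1$ if there is none. Independently, assign each $\mathbf s_1$ uniformly to one of $e^{mb}$ bins. The *label* $\nu(\mathbf s_1)$ consists of $j(\mathbf s_1)$ and the bin index.

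Call $(\mathbf s_1,\mathbf s_2)$ *consistent* with $\mathbf w$ if $(\mathbf u(j(\mathbf s_1)),\mathbf s_1,\mathbf s_2,\mathbf w)$ is typical, and likewise for $\mathbf w_3$. By the covering and conditional typicality lemmas [9], the true pair is consistent with both, with probability tending to one.

Channel codewords have length $\lceil\kappa m\rceil$ and are drawn independently for every index and every block. Their symbols are i.i.d. from bounded laws of power strictly below $P_i$. These laws approximate $\mathcal{CN}(0,P_i)$ closely enough that all relevant mutual informations are within $\epsilon$ of their Gaussian values.

*2) Encoding.* We send $L$ source blocks in $L+1$ channel blocks. In block $t$ the three nodes transmit

$$\mathbf x_1(\nu_{t-1},\nu_t),\qquad\mathbf x_2(\mathbf s_{2,t-1},\mathbf s_{2,t}),\qquad\mathbf x_3(\nu_{t-1},\mathbf s_{2,t-1}),$$

where the relay uses its estimates. Indices for source blocks $0$ and $L+1$ are fixed. The relay is silent in block $1$, and a transmitter with a constant source is always silent.

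*3) Decoding and error probability.* Each decoder lists the pairs $(\nu,\mathbf s_2)$ arising from source pairs consistent with its side information. It selects the unique listed pair whose codewords are jointly typical with its channel output and fading. The relay works forward, decoding source block $t$ from channel block $t$. The destination works backward, decoding source block $t$ from channel block $t+1$.

Assume that earlier decisions are correct. In each row of the table, the expected number of wrong candidates is at most $e^{mE_1}$, and each passes the channel test with probability at most $e^{-mE_2}$.

| Decoder | Wrong part | $E_1$ | $E_2$ |
|---|---|---|---|
| Relay | $\nu$ only | $I(U;S_1\mid A)+b$ | $\kappa C(r_1)$ |
| Relay | $\mathbf s_2$, or both | $H(S_1,S_2\mid W_3)$ | $\kappa C(r_2)$ |
| Destination | $\nu$ only | $H(S_1\mid S_2,W)$ | $\kappa C(d_1,d_3)$ |
| Destination | both | $H(S_1,S_2\mid W)$ | $\kappa C(d_1,d_2,d_3)$ |
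| Destination | $\mathbf s_2$ only | $\max\{H(S_2\mid S_1,W),\ H(S_1,S_2\mid U,W)-b\}$ | $\kappa C(d_2,d_3)$ |

The first row counts the sequences $\mathbf u(j)$ typical with $(\mathbf s_2,\mathbf w_3)$, times the number of bins. The last row counts candidates arising from the true $\mathbf s_1$, and those arising from another sequence with the same label.

The hypotheses, (2) and the choice of $b$ give $E_1<E_2$ directly, except for the last term of the last row. For that term, comparing $U$ with a constant in (1) gives

$$I(U;S_1|A)\le I(U;S_1|B)\le I(U;S_1,S_2|W).$$

Since $r_1\ge d_1$, we obtain

$$\begin{aligned}
H(S_1,S_2|U,W)-b&\le H(S_1,S_2|W)-\kappa'C(r_1)\\
&\le\kappa_0\big[C(d_1,d_2,d_3)-C(d_1)\big]\le\kappa_0C(d_2,d_3).
\end{aligned}$$

Thus all pairs $(\nu_t,\mathbf s_{2,t})$ are decoded reliably. As $b>H(S_1|U,B)$, with high probability only the true $\mathbf s_{1,t}$ has label $\nu_t$ and forms with $\mathbf s_{2,t}$ a pair consistent with $\mathbf w_t$.

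It remains to check the power constraints. The true index of each transmitted codeword has exponentially small collision probability, on average over the binning. By Chebyshev's inequality and a union bound over positions, all per-symbol powers concentrate at their design values. Relay errors change them by $o(1)$, because the inputs are bounded. Hence some code has vanishing error probability and meets every constraint. Letting $L\to\infty$ and $\kappa\downarrow\kappa_0$ proves sufficiency in (a).

In case (b), the Markov chains give $\Lambda_i=I(U_i;S_i|W_3)+H(S_i|U_i,W)$ for optimal $U_i$. Both transmitters now use labels, with bin rates slightly above $H(S_i|U_i,W)$. Each decoder uses the product of two single-source lists.

The relay's lists have exponents arbitrarily close to $\Lambda_1$ and $\Lambda_2$, so its three error events are controlled by the assumed inequalities. The destination's lists have exponents $H(S_i|W)$. These and their sum are the three numerators in (2), so its error events are controlled as well. Finally, each label and $\mathbf W$ determine the corresponding source. ∎

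### B. Converse Proof of Thm. 1

We need to replace an independent copy of the relay's observation by the observation itself. Comparisons of this kind are known for unfaded relay channels [7], [15]. We prove a version that allows fading.

**Lemma 1.** *Let $X^n$ be a function of a finite-valued $S$, with $\mathbb E|X_k|^2\le r$. Let $M_k=(G_k,G_kX_k+Z_k)$, with fading and noise as in Section II, and let $E$ satisfy $I(M^n;E|S)\le n\delta$. Let $\tilde M^n$ be the output for the same input with fresh fading and noise. Then*

$$H(S|E,M^n)\le H(S|E,\tilde M^n)+nf(\delta),$$

*where $f$ depends only on $r$, and $f(\delta)\to0$ as $\delta\to0$.*

*Proof.* Put $K_k=(E,M^{k-1},\tilde M_{k+1}^n)$. By telescoping,

$$\begin{aligned}
H(S|E,M^n)-H(S|E,\tilde M^n)&=\sum_k\big[I(S;\tilde M_k|K_k)-I(S;M_k|K_k)\big]\\
&\le\sum_k\big[I(X_k;\tilde M_k|K_k)-I(X_k;M_k|K_k)\big].
\end{aligned}$$

The relative entropy between the laws of $(K_k,X_k,M_k)$ and $(K_k,X_k,\tilde M_k)$ is

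$$\delta_k=I(M_k;K_k|X_k)\le I(M_k;E|S,M^{k-1}).$$

Hence $\sum_k\delta_k\le n\delta$.

Fix $k$. Let $\imath=\log\frac{p(y|x,g)}{p(y|K_k,g)}$ be the information density under the second law, and let $\psi$ be $\imath$ clipped to $[-\ell,\ell]$. For every $(K_k,g,y)$ we have $\sum_xp(x|K_k)e^\psi\le1+e^{-\ell}$. The Donsker–Varadhan and Pinsker inequalities give

$$\begin{aligned}
I(X_k;M_k|K_k)&\ge\mathbb E\,\psi(K_k,X_k,M_k)-e^{-\ell}\\
&\ge I(X_k;\tilde M_k|K_k)-\tilde{\mathbb E}(\imath-\ell)^+-\ell\sqrt{2\delta_k}-e^{-\ell},
\end{aligned}$$

where $\tilde{\mathbb E}$ refers to the second law.

The function $q_0(y)=\pi^{-1}(1+|y|^2)^{-2}$ is a probability density on $\mathbb C$. Since $p(y|x,g)\le1/\pi$,

$$e^{\imath}\le(1+|y|^2)^2\,\frac{q_0(y)}{p(y|K_k,g)}.$$

Hölder's inequality gives $\tilde{\mathbb E}e^{\imath/3}\le(2+r)^{2/3}$, and therefore $\tilde{\mathbb E}(\imath-\ell)^+\le3(2+r)e^{-\ell/3}$. Summing over $k$ and using the concavity of the square root proves the lemma with

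$$f(\delta)=\inf_{\ell>0}\big[\ell\sqrt{2\delta}+e^{-\ell}+3(2+r)e^{-\ell/3}\big].\qquad∎$$

We now prove Thm. 1 for $i=1$; the case $i=2$ is symmetric. If $r_1<d_1$, multiply both $r_1$ and $r_2$ by $d_1/r_1$. The relay can simulate its original channel and $\kappa_0$ is unchanged, so we may assume $r_1\ge d_1$. Take codes with $n/m\to\kappa_0$ and vanishing error probability.

*1) The relay forwards almost no noise.* Let $\mathcal I\subseteq\{1,2\}$ index a term attaining the maximum in (2), and let $C_{\mathcal I}$ be its denominator. Let $\mathbf G$ denote the destination's fading, which is independent of the sources and all channel inputs. Fano's inequality gives

$$\kappa_0mC_{\mathcal I}\le\big[h(\mathbf Y|\mathbf S_{\mathcal I^c},\mathbf W,\mathbf G)-h(\mathbf Z)\big]-\big[h(\mathbf Y|\mathbf S_1,\mathbf B,\mathbf G)-h(\mathbf Z)\big]+o(m).$$

The first bracket is at most $nC_{\mathcal I}$. To see this, subtract any known input and apply the Gaussian entropy bound to each symbol. Jensen's inequality over the fading phases then removes the cross terms.

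The second bracket equals

$$\eta=I(\mathbf X_3;\,a_{31}\mathbf G_{31}\mathbf X_3+\mathbf Z\,|\,\mathbf S_1,\mathbf B,\mathbf G_{31}),$$

where products are taken symbolwise. It follows that $\eta=o(m)$.

*2) Identification of $M$ and $T$.* Choose integers $N\to\infty$ so slowly that $N\eta=o(m)$. Split $\mathbf Z=\mathbf Z'+\mathbf Z''$ into independent Gaussian parts with variances $1/N$ and $1-1/N$. Define

$$\begin{aligned}
M&=(\mathbf G_{13},\ a_{13}\mathbf G_{13}\mathbf X_1+\mathbf Z_3),\\
T&=(\mathbf G_{31},\ a_{31}\mathbf G_{31}\mathbf X_3+\mathbf Z'),\\
Y'&=(\mathbf G_{11},\ a_{11}\mathbf G_{11}\mathbf X_1+\mathbf Z'').
\end{aligned}$$

The sequence $\mathbf X_3$ is a function of $(M,\mathbf A,\mathbf G_{23})$, so both Markov chains of Proposition 1 hold.

The signal in $T$ is distributed as the average of $N$ observations with the same fading and independent unit-variance noises. By data processing and subadditivity,

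$$I(M,\mathbf A;T|\mathbf S_1,\mathbf B)\le I(\mathbf X_3;T|\mathbf S_1,\mathbf B)\le N\eta=o(m).\tag{12}$$

This gives the second condition in (4).

*3) Replacing the direct link.* The destination's observations are a function of $(Y',T,\mathbf B)$ and the independent sequence $\mathbf G_{21}$. Thus $H(\mathbf S_1|Y',T,\mathbf B)=o(m)$.

Form $Y''$ by adding fresh Gaussian noise of variance $1/N$ to the signal in $Y'$. Given $Y''$, the differential entropy of that signal is at most $n\log(\pi e/N)$. Given $(\mathbf S_1,T,\mathbf B)$ as well, it equals $n\log\big(\pi eN^{-1}(1-N^{-1})\big)$. Hence

$$I(\mathbf S_1;Y'|Y'',T,\mathbf B)\le n\log\frac N{N-1}=o(m),$$

and so $H(\mathbf S_1|Y'',T,\mathbf B)=o(m)$.

Let $\tilde M$ be a copy of $M$ with fresh fading and noise. Because $r_1\ge d_1$, the variable $Y''$ has the same joint law with $(\mathbf S_1,T,\mathbf B)$ as a degraded version of $\tilde M$. Therefore $H(\mathbf S_1|\tilde M,T,\mathbf B)=o(m)$.

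By (12), $I(M;T,\mathbf B|\mathbf S_1)=I(M;T|\mathbf S_1,\mathbf B)=o(m)$. Lemma 1 with $E=(T,\mathbf B)$ now gives $H(\mathbf S_1|M,T,\mathbf B)=o(m)$, which is the first condition in (4).

*4) Conclusion.* Proposition 1 yields

$$m\Lambda_1-o(m)\le I(\mathbf S_1;M|\mathbf A)\le I(\mathbf X_1;M)\le nC(r_1).$$

Dividing by $m$ and passing to the limit gives $\Lambda_1\le\kappa_0C(r_1)$. ∎
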